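# Universal Consistency in Almost Linear Time for High-Dimensional Sparse Neural Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse neural networks are used for classification when the number of predictors $p$ far exceeds the sample size $n$ and the predictors are strongly dependent. Existing guarantees in this regime either concern the global solution of a non-convex problem or restrict the distribution of the predictors. We construct a classifier that runs in time $(np)^{1+o(1)}$ and whose risk converges to the Bayes risk whenever $\log p=o(n)$, for every distribution of bounded predictors. The weights of the true model are drawn from an arbitrary density, and the distribution of the predictors is not perturbed. The result covers single-layer networks with logistic, tanh or ReLU activation. It also covers every continuous logit of a fixed number of predictors, after an arbitrarily small random linear term is added. The condition $\log p=o(n)$ is necessary even with unlimited computation, and the running time is almost that of reading the data.

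**Keywords:** high-dimensional classification; Bayes risk; sparse neural network; universal consistency; correlated predictors; smoothed analysis

## 1. Introduction

In gene expression and imaging studies, a label often depends on a few of very many predictors. The relevant predictors may interact, and the others may be near copies, mixtures or nonlinear functions of them. A classifier for such data should approach the Bayes risk from a sample of logarithmic size, tolerate any dependence among the predictors, and be computable.

Yang and Maiti [24] studied this problem for the sparse group lasso network of Feng and Simon [11]. Their consistency theorem assumes local convexity and identifiability, and it concerns the global minimizer of the penalized likelihood. Both papers leave open the gap between that minimizer and what can be computed. The risk bounds for $l_1$-constrained networks in [2,16] also come without polynomial-time algorithms. Searching all subsets of $s$ predictors takes time of order $p^s$. In the worst case, an exponent that grows with $s$ is believed unavoidable, because sparse networks can express noisy parities [3,22].

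Efficient methods are known for special designs. They use the uniform distribution on the cube [1], Gaussian inputs or Stein identities [10,23], or clustered features [6]. Kernel methods [26] need the Euclidean norm of the whole input to be bounded. Following the idea of smoothed analysis [20], one can also exclude hard instances by perturbing the design. This has been done for product distributions [7,15] and Markov random fields [5].

The closest result in spirit is due to Daniely, Srebro and Vardi [8]. They fix any distribution on the sphere and then draw a dense network with Xavier weights. Their time and sample size are polynomial in the network size, with an exponent that grows as the target error decreases. Their model differs from ours, and their bounds do not reach $n<p$.

In this paper, we show that all three requirements can be met for almost all sparse networks. As in [8], the design is fixed first and is arbitrary, and the true weights are then drawn at random. Only $s+1$ real parameters need to be random, and their distribution may be concentrated in an arbitrarily small fixed ball. For fixed sparsity and accuracy and any $\kappa>0$, the classifier uses $O(\log p)$ observations and $O(np^{1+\kappa})$ operations. Neither the power of $\log p$ nor the exponent of $p$ depends on the sparsity or the accuracy. No convexity, identifiability or eigenvalue condition is imposed.

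Section 2 describes the model and the classifier. Section 3 states the assumptions and the main results. Section 4 gives examples, and Section 5 discusses limitations. The main proofs are in Appendix A.

## 2. The Binary Classification Problem

Let $X\in[-1,1]^p$ have distribution $P_X$, and let $Y\in\{0,1\}$. Let $S$ be an unknown set of $s\ge1$ relevant predictors, and write $\tilde x=(1,x_S)\in\mathbb R^{s+1}$. We consider the model

$$P(Y=1\mid X=x)=f_\theta(x)=F(x_S,\ \theta^T\tilde x),\qquad \theta\in\mathbb R^{s+1}, \tag{1}$$

where $F:[-1,1]^s\times\mathbb R\to[0,1]$ is unknown and nondecreasing in its last argument. The first argument allows arbitrary interactions. For example, let $\sigma$ be the logistic function and consider the single-layer network

$$P(Y=1\mid X=x)=\sigma\Big(b+\sum_{k=1}^m\beta_k\psi(\theta_k^T\tilde x)\Big). \tag{2}$$

If $\psi$ is increasing and $\beta_1>0$, this has the form (1) with $\theta=\theta_1$.

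We observe $n$ independent copies of $(X,Y)$. The risk of a classifier $C$ is $R(C)=P(C(X)\ne Y)$, and $C^*$ denotes the Bayes classifier. Both $R$ and $C^*$ depend on $\theta$. Running time counts real arithmetic operations, evaluations of elementary functions, and random draws.

We first describe an estimator of the vector $(f_\theta(x_i))_{i\le n}$ from a design with rows $x_1,\dots,x_n$ and a label vector $y$. On $\mathbb R^n$ we use $\langle u,v\rangle=n^{-1}u^Tv$ and its norm $\|\cdot\|$. Products and functions of vectors act entrywise. The $k$th column of the design is $x_{(k)}$, and $x_{(0)}$ is the vector of ones. The letter $\xi$, with or without indices, denotes an independent $N(0,I_n)$ vector. For a finite set $D\subset[-1,1]^n$, put

$$\operatorname{aco}(D)=\operatorname{conv}(D\cup-D),\qquad \|v\|_D=\max_{u\in D}|\langle v,u\rangle|.$$

Fix $\kappa\in(0,1/3]$ and let $J=\lceil p^\kappa\rceil$. The estimator has two ingredients.

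The first is an $l_1$-constrained least squares fit. Let $\operatorname{Fit}(z,D,B,d)$ be the result of $d$ Frank–Wolfe steps for minimizing $\frac12\|z-v\|^2$ over $v\in B\operatorname{aco}(D)$. It costs $O(dn|D|)$ operations. By [14, Theorem 1], its optimization error is at most $8B^2/(d+2)$. If $\Pi$ is the projection onto $B\operatorname{aco}(D)$, strong convexity therefore gives

$$\|\operatorname{Fit}(z,D,B,d)-\Pi z\|\le 4B/\sqrt d. \tag{3}$$

The second is a layer of random cosine nodes, in the style of [19]. Given a subspace $W\subset\mathbb R^n$ with orthonormal basis $(e_i)$, draw independent copies $G_1,\dots,G_J$ of

$$G=(\log p)^{-1/2}\sum_i\zeta_ie_i,\qquad \zeta_i\text{ independent }N(0,1).$$

For an integer $M$, let $\operatorname{Nodes}(W,M)$ consist of the vectors

$$\cos\Big(\sqrt i\,G_j+\frac\pi2(\omega x_{(k)}+\iota)\Big),$$

for all integers $1\le i\le M$, $1\le j\le J$, $1\le k\le p$, $|\omega|\le M$ and $\iota\in\{0,1\}$.

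One *pass* starts with $W_0=\{0\}$ and performs the following steps for $\ell=1,\dots,L$.

1. Set $D_\ell=\operatorname{Nodes}(W_{\ell-1},M_\ell)$.
2. Draw the *center* $z_\ell=y+\nu_\ell\xi_\ell$.
3. Compute $v_{\ell,i}=\operatorname{Fit}(z_\ell+\nu_\ell\xi_{\ell,i},D_\ell,B_\ell,d_\ell)$ for $i=1,\dots,d_\ell$.
4. Set $W_\ell=W_{\ell-1}+\operatorname{span}\{v_{\ell,1},\dots,v_{\ell,d_\ell}\}$.

Here

$$N_\ell=c_\ell\log p,\qquad \nu_\ell^2=n/N_\ell,\qquad d_\ell=\lceil c_\ell'\log p\rceil .$$

We run $J$ independent passes and collect all their nodes in a set $D^*$. The estimate $\hat f$ is $\operatorname{Fit}(y,D^*,A,\lceil\log p\rceil)$, clipped to $[0,1]$. The constants $L,A,M_\ell,B_\ell,c_\ell,c_\ell'$ are chosen in Appendix A and do not depend on $n$ or $p$.

Each node is the cosine of a linear combination of earlier nodes and one predictor. Thus $\hat f$ is the output of a feed-forward network trained by convex fits alone. Since $|D_\ell|=O(p^{1+\kappa})$, the total cost is

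$$O(np^{1+2\kappa}\log^2p). \tag{4}$$

To classify a new point $x$, we replace each training label by $0$, independently with probability $1/2$. We then insert $(x,0)$ at a uniformly random position $I$ in the sample, compute $\hat f$ from these $n+1$ points, and set

$$\hat C(x)=\mathbb 1\{\hat f_I\ge1/4\}. \tag{5}$$

## 3. The Consistency of the Classification Risk

Let $K$ be a positive integer and let $\Theta\subset\mathbb R^{s+1}$ be an axis-parallel cube of side $1/K$. Let $U$ be the interval $\{\theta^T\tilde x:\theta\in\Theta,\ x_S\in[-1,1]^s\}$.

**Assumption 1.** *(Sparsity) The number of relevant predictors satisfies $s\le K$.*

The next assumption says that $\theta$ has a visible effect on the response, except where the response is constant. The exception allows for regions in which all ReLU nodes are inactive.

**Assumption 2.** *(Monotonicity) For every $x_S$, the function $F(x_S,\cdot)$ is absolutely continuous on $U$. A version $w(x_S,\cdot)$ of its derivative takes values in $[0,K]$ and has total variation at most $K$ on $U$. There is a constant $F_0\in[0,1]$ such that $F(x_S,u)=F_0$ whenever $u\in U$ and $w(x_S,u)<1/K$.*

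The last assumption quantifies continuity in the predictors.

**Assumption 3.** *(Continuity) For every $\theta\in\Theta$, there is a $K$-Lipschitz function $\varphi:\mathbb R^s\to[0,1]$ with $|f_\theta(x)-\varphi(x_S)|\le\Delta$ for all $x$.*

None of the assumptions involves $P_X$.

**Theorem 1.** *For every positive integer $K$ and all $\epsilon,\kappa\in(0,1)$, there are a constant $K'$ and a randomized classifier $\hat C$, both depending only on $(K,\epsilon,\kappa)$, with the following properties. Let $p\ge2$ and $n\ge K'\log p$. Then $\hat C$ labels a new point in at most $K'np^{1+\kappa}$ operations, including training. For every $P_X$ and every $S,F,\Theta$ satisfying Assumptions 1–3, if $\theta$ is uniform on $\Theta$, then*

$$\mathbb E\big[R(\hat C)-R(C^*)\big]\le\epsilon+4\Delta .$$

*The expectation is over $\theta$, the sample, and the randomness of the classifier.*

Call $F$ *admissible* if it is continuous and, on each bounded interval $U$, satisfies Assumption 2 for some $K$. Letting the parameters in Theorem 1 change slowly gives one classifier for all admissible models.

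**Theorem 2.** *There is a single randomized classifier $\hat C$ with the following property. Fix any $s$, any admissible $F$, and any probability density for $\theta$. Let $p=p_n\ge\max(s,2)$ satisfy $\log p/n\to0$. Then for every sequence of distributions $P_X$ on $[-1,1]^p$ and every sequence of sets $S$ of size $s$,*

$$\mathbb E\big[R(\hat C)-R(C^*)\big]\to0\quad\text{as }n\to\infty,$$

*and $\hat C$ labels a new point in $(np)^{1+o(1)}$ operations.*

The growth condition cannot be relaxed.

**Proposition 1.** *Let $s=1$ and $F(x_S,u)=\sigma(u)$, and let $\theta$ be uniform on $[0,1]\times[2,3]$. Suppose that $p\ge16$ and $n\le c\log p$ with $c\ge1$. Then there is a distribution $P_X$ under which every classifier has expected excess risk at least $1/(80c)$ for some $S$.*

The proof of Theorem 1 never identifies $S$, which may be impossible under these assumptions. It has four steps.

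First, an $l_1$-constrained fit with a large radius leaves a residual that is almost orthogonal to every node. As $\theta$ moves, the fit must therefore follow the partial derivatives of $f_\theta$, as far as the nodes can express them. For most $\theta$, the span of $O(\log p)$ noisy refits captures this movement.

Second, on a space of dimension $O(\log p)$, only $p^\kappa$ random directions are needed to approximate Lipschitz functions of a few elements with bounded $l_1$ norm.

Third, the partial derivatives of $f_\theta$ are $w$ and $wx_j$ for $j\in S$. After a bounded number of layers, their approximations have ratios close to $x_j$ wherever this is needed to reconstruct $f_\theta$.

Fourth, the nodes of later layers depend on $\theta$, which would invalidate the first step. We remove this dependence by a change of measure, whose cost is paid by the $J$ passes.

Several of the tools are classical. Refitting to noisy responses appears in [4,25], and its link to the Jacobian of the fit is Stein's identity [21]. The bound on the number of layers is an energy increment argument, as in [12]. We also use the blowing-up argument of information theory [17] and the leave-one-out argument of [13].

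## 4. Examples

### 4.1. Example 1: Single-Layer Networks

**Corollary 1.** *In model (2), fix $s,m,b$ and nonzero $\beta_1,\dots,\beta_m$. Let $\psi$ be the ReLU, or a $C^2$ function with $\psi'>0$. If $(\theta_1,\dots,\theta_m)$ has any probability density, then the conclusion of Theorem 2 holds.*

**Proof.** Put $\theta=\operatorname{sign}(\beta_1)\theta_1$ and $\alpha_k=\theta_k-\operatorname{sign}(\beta_k)\theta$, so that $\alpha_1=0$. The map to $(\theta,\alpha_2,\dots,\alpha_m)$ is linear and invertible. Hence $\theta$ has a conditional density given the $\alpha_k$. Conditionally, the model is (1) with $F=\sigma(\eta)$, where

$$\eta=b+\sum_k\beta_k\psi\big(\alpha_k^T\tilde x+\operatorname{sign}(\beta_k)u\big),\qquad
w=\sigma'(\eta)\sum_k|\beta_k|\,\psi'\big(\alpha_k^T\tilde x+\operatorname{sign}(\beta_k)u\big).$$

For the ReLU, take $\psi'(t)=\mathbb 1\{t>0\}$. On a bounded interval, $w$ is bounded and has bounded variation, uniformly in $x_S$. In the smooth case, $w$ is also bounded away from zero. For the ReLU, $w$ is bounded away from zero unless all nodes are inactive, and then $F=\sigma(b)$. So $F$ is admissible. Apply Theorem 2 conditionally and use bounded convergence. □

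### 4.2. Example 2: Arbitrary Continuous Models

Let $\eta_0$ be any continuous function on $[-1,1]^s$, such as a deep network with arbitrary weights, and let

$$P(Y=1\mid X=x)=\sigma\big(\eta_0(x_S)+\theta^T\tilde x\big).$$

Here $w=\sigma'(\eta_0+u)$, so $F$ is admissible. Theorem 2 applies with $\theta\sim N(0,\tau^2I)$ for every fixed $\tau>0$. Thus every continuous sparse logit has arbitrarily small random perturbations that are learnable under any given design.

### 4.3. Example 3: Sparse Parity

In Example 2, take $\eta_0(x_S)=\prod_{j\in S}x_j$ and let $X$ be uniform on $\{-1,1\}^p$. At $\theta=0$, this is the noisy sparse parity problem. It has statistical query complexity $p^{\Omega(s)}$ [3], and the best known algorithms have exponents linear in $s$ [22]. A version of Theorem 1 valid at every $\theta$ would solve it in almost linear time. This is the reason for averaging over $\theta$.

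## 5. Discussion

For sparse networks with generic weights, arbitrary dependence among the predictors does not prevent efficient consistent classification. The statistical threshold $\log p=o(n)$ is attained in almost linear time.

The result has limitations. The constant $K'$ comes from a recursion over layers and is extremely large, so the theorem gives no useful rate in $\epsilon$ or $s$, and we make no claim about practical performance. The classifier is refitted at each new point. The small set of weights on which it fails may depend on $P_X$ and $n$. Finally, our estimator differs from the sparse group lasso, and we prove nothing about the local minima of that criterion.

Two questions seem natural. One is whether $K'$ can be made polynomial in $1/\epsilon$ for fixed $s$. The other is whether monotonicity can be removed, which would cover generic deep networks without a linear skip term.

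## Appendix A. Proof of Theorems

Until the proof of Theorem 1, the design is deterministic and $S=\{1,\dots,s\}$. We fix $K$, $\epsilon\in(0,1)$ and $\kappa\in(0,1/3]$.

Call a vector *$H$-simple over $W$* if it equals $\Gamma(v_1,\dots,v_r,x_{(k)})$, where $r\le H$, $1\le k\le p$, each $v_i\in W$ has $\|v_i\|\le H$, and $\Gamma:\mathbb R^r\times[-1,1]\to[-H,H]$ is $H$-Lipschitz.

**Lemma A1.** *For $H,c\ge1$ and $\rho>0$, there are $M,A,p_0$, depending only on $(H,c,\rho,\kappa)$, such that the following holds. If $p\ge p_0$, $\dim W\le c\log p$, and $u$ is $H$-simple over $W$, then $D=\operatorname{Nodes}(W,M)$ satisfies*

$$\mathbb E\operatorname{dist}\big(u,A\operatorname{aco}(D)\big)\le\rho.$$

**Proof.** By Markov's inequality, the fraction of entries at which some $|v_i|$ exceeds $T$ is at most $H^3/T^2$. Restrict $\Gamma$ to $[-T,T]^r\times[-1,1]$ and extend it by repeated reflection. The extension is $H$-Lipschitz, is bounded by $H$, and has periods $4T,\dots,4T,4$. Using it in place of $\Gamma$ changes $u$ by at most $2H^{5/2}/T$ in norm.

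The Fejér means of the extension converge uniformly, at a rate depending only on $H$ and $T$. Hence there is $H'=H'(H,\rho)$ such that $u$ is within $\rho/2$ of a linear combination, with absolute coefficient sum at most $H'$, of vectors

$$\cos(v+\phi),\qquad v\in W,\quad\|v\|\le H',\quad \phi=\tfrac\pi2(\omega x_{(k)}+\iota),\quad|\omega|\le H'.$$

It suffices to approximate each such vector with expected error at most $\rho'=\rho/(2H')$, using constants that do not depend on the vector.

Write $v=\sum_j\mu_je_j$, and let $q=\sum_je_j^2/\log p$. The entries of $q$ are the variances of the entries of $G$, and their average is at most $c$. Let $Z_i(\zeta)$ be the likelihood ratio of $N(\mu\sqrt{(\log p)/i},I)$ to $N(0,I)$. This shift of $\zeta$ adds $v$ to $\sqrt i\,G$. Therefore

$$\mathbb E\big[Z_i\cos(\sqrt i\,G+\phi)\big]=e^{-iq/2}\cos(v+\phi),\qquad \mathbb EZ_i^2=p^{\|v\|^2/i}.$$

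Fix an integer $i_0\ge2H'^2/\kappa$. Let $\zeta^{(j)}$ be the Gaussian vector that defines $G_j$. For an integer $I$, consider

$$\hat u=\sum_{a=1}^{I}(-1)^{a+1}\binom Ia\frac1J\sum_{j=1}^JZ_{ai_0}(\zeta^{(j)})\cos\big(\sqrt{ai_0}\,G_j+\phi\big).$$

Its mean is $[1-(1-e^{-i_0q/2})^I]\cos(v+\phi)$. For every $t>0$,

$$\big\|(1-e^{-i_0q/2})^I\big\|^2\le c/t+(1-e^{-i_0t/2})^{2I}.$$

Choose $t$ and then $I$ so that the bias has norm at most $\rho'/2$, and take $M\ge\max(Ii_0,H')$.

Since $\mathbb EZ_{ai_0}^2\le p^{\kappa/2}$, we have $\mathbb E\|\hat u-\mathbb E\hat u\|\le2^Ip^{-\kappa/4}$. By Chebyshev's inequality, all $I$ averages $J^{-1}\sum_jZ_{ai_0}(\zeta^{(j)})$ are at most $2$, except with probability $Ip^{-\kappa/2}$. When they are, $\hat u\in2^{I+1}\operatorname{aco}(D)$. The distance from $\cos(v+\phi)$ to this set never exceeds $1$. Its expectation is thus at most $\rho'/2+2^Ip^{-\kappa/4}+Ip^{-\kappa/2}$, which is at most $\rho'$ for large $p$. □

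The next lemma is where the randomness of $\theta$ is used. It says that the span of the refits approximates the derivative of the mean nearly as well as any bounded combination of the nodes does.

**Lemma A2.** *Let $D\subset[-1,1]^n$ satisfy $2|D|\le p^2$, and let $\nu^2=n/N$. Let $(f_t)_{0\le t\le h}$ be a Lipschitz curve in $[0,1]^n$ with $\|f_t'-g\|\le\rho$ almost everywhere, where $\|g\|\le K$. Draw $t$ uniformly from $[0,h]$, put $z=f_t+\nu\xi$, and let $V$ be the span of*

$$v_i=\operatorname{Fit}(z+\nu\xi_i,D,B,d),\qquad i=1,\dots,d.$$

*Then for every fixed $u\in A\operatorname{aco}(D)$ with $\|u\|\le2K$,*

$$\mathbb E\operatorname{dist}(g,V)^2\le\|g-u\|^2+4K\rho+\frac Ah\Big(\frac1B+12\sqrt{\frac{\log p}N}\Big)+10BK^2\sqrt{\frac Nd}.$$

**Proof.** Let $\Pi$ be the projection onto $B\operatorname{aco}(D)$. The map $\Psi(z)=\mathbb E_{\xi'}\Pi(z+\nu\xi')$ is smooth. Write $T_z$ for its Jacobian.

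Projections onto convex sets satisfy $\|\Pi z-\Pi z'\|^2\le\langle\Pi z-\Pi z',z-z'\rangle$. By Jensen's inequality, so does $\Psi$. Hence $\|T_zv\|^2\le\langle T_zv,v\rangle$ for all $v$, which implies

$$\|v-T_zv\|^2\le\|v\|^2-\|T_zv\|^2.$$

In particular, $I-T_z$ has operator norm at most $1$. Since $\|T_zg\|^2\ge2\langle T_zg,u\rangle-\|u\|^2$, we also get

$$\|g-T_zg\|^2\le\|g-u\|^2+2\langle(I-T_z)g,u\rangle. \tag{A1}$$

To bound the last term, let $f\in[0,1]^n$, $e\in\mathbb R^n$ and $v=\Pi(f+e)$. The optimality condition for the projection gives

$$B\|f+e-v\|_D\le\langle f+e-v,v\rangle\le\tfrac14\|f\|^2+B\|e\|_D\le\tfrac14+B\|e\|_D .$$

Take $e=\nu(\xi+\xi')$. Its inner product with each element of $D$ is a centered Gaussian with variance at most $2/N$. Hence $\mathbb E\|e\|_D\le\sqrt{4\log(2|D|)/N}\le3\sqrt{(\log p)/N}$. With $z_t=f_t+\nu\xi$, Jensen's inequality gives, for each fixed $t$,

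$$\mathbb E\,|\langle z_t-\Psi(z_t),u\rangle|\le A\Big(\frac1{4B}+3\sqrt{\frac{\log p}N}\Big). \tag{A2}$$

For fixed $\xi$, the function $t\mapsto\langle z_t-\Psi(z_t),u\rangle$ is Lipschitz, with derivative $\langle(I-T_{z_t})f_t',u\rangle$. This derivative is within $2K\rho$ of $\langle(I-T_{z_t})g,u\rangle$. Integrate over $[0,h]$, apply (A2) at both endpoints, and substitute into (A1):

$$\mathbb E\|g-T_zg\|^2\le\|g-u\|^2+4K\rho+\frac Ah\Big(\frac1B+12\sqrt{\frac{\log p}N}\Big). \tag{A3}$$

It remains to approximate $T_zg$ from $V$. Differentiating the Gaussian density gives

$$T_zg=\nu^{-1}\mathbb E_{\xi'}\big[(\xi'^Tg)\,\Pi(z+\nu\xi')\big].$$

Put $\hat v=(d\nu)^{-1}\sum_i(\xi_i^Tg)v_i\in V$, and note that $\mathbb E(\xi_i^Tg)^2/\nu^2=N\|g\|^2\le NK^2$. If the $v_i$ were exact projections, then given $z$, the vector $\hat v$ would have mean $T_zg$ and mean squared error at most $B^2K^2N/d$. By (3), the inexact fits add at most $4BK\sqrt{N/d}$ to the expected error. Thus

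$$\mathbb E\|\hat v-T_zg\|\le5BK\sqrt{N/d}.$$

Both $\operatorname{dist}(g,V)$ and $\|g-T_zg\|$ are at most $K$, so

$$\operatorname{dist}(g,V)^2\le\|g-T_zg\|^2+2K\|\hat v-T_zg\|.$$

Combining this with (A3) proves the lemma. □

From now on, $f_\theta$ and $w_\theta$ denote the vectors with entries $F(x_{i,S},\theta^T\tilde x_i)$ and $w(x_{i,S},\theta^T\tilde x_i)$. Number the coordinates of $\theta$ from $0$ to $s$. Along any segment in $\Theta$ parallel to the $j$th axis, $f_\theta$ has derivative $w_\theta x_{(j)}$ almost everywhere. Also,

$$\|f_\theta-f_{\theta'}\|\le2K^2|\theta-\theta'|_\infty. \tag{A4}$$

For a reference point $\theta^\circ\in\Theta$, define

$$f^\circ=f_{\theta^\circ},\qquad g_j=w_{\theta^\circ}x_{(j)},\qquad\Phi(W)=\sum_{j=0}^s\operatorname{dist}(g_j,W)^2\le2K^3 .$$

Set $\gamma=\epsilon^2/(2K)$, and choose $\delta>0$ with $K^{1/2}\delta^{1/4}+K^{3/2}\delta^{1/2}/\gamma\le\epsilon$.

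**Lemma A3.** *There is $H=H(K,\epsilon)$ such that every subspace $W$ can be assigned a number $\mathcal E(W)\ge0$ with the following properties.*

*(i) There are a set $\mathcal I\subset\{0,\dots,s\}$ with $|\mathcal I|\le2$ and vectors $u_j$, $j\in\mathcal I$, which are $H$-simple over $W$ and satisfy $\|u_j\|\le2K$ and*

$$\sum_{j\in\mathcal I}\|g_j-u_j\|^2\le\sum_{j\in\mathcal I}\operatorname{dist}(g_j,W)^2-\mathcal E(W)/2 .$$

*(ii) If $\mathcal E(W)\le\delta$, then some vector $\tilde f$ that is $H$-simple over $W$ satisfies $\|\tilde f-f^\circ\|\le\Delta+2\epsilon$.*

**Proof.** Let $P_W$ be the orthogonal projection onto $W$. Let $a_0$ be $P_Wg_0$ clipped to $[0,K]$. For $j\ge1$, let $a_j$ be $P_Wg_j$ clipped to $[-K,K]$. Then $\|g_j-a_j\|\le\operatorname{dist}(g_j,W)$ for all $j$. Let $\chi$ be $2-a_0/\gamma$ clipped to $[0,1]$. Define a scalar $r_0$, vectors $r_1,\dots,r_s$, and $\mathcal E=\mathcal E(W)$ by

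$$r_0=\langle g_0-a_0,\chi\rangle,\qquad r_j=a_j-a_0x_{(j)},\qquad\mathcal E=\max\{r_0^2,\|r_1\|^2,\dots,\|r_s\|^2\}.$$

(i) If $\mathcal E=r_0^2$, take $\mathcal I=\{0\}$ and $u_0=a_0+r_0\chi$. Since $\|\chi\|\le1$, we have $\|g_0-u_0\|^2\le\|g_0-a_0\|^2-r_0^2$.

Otherwise $\mathcal E=\|r_j\|^2$ for some $j\ge1$. Take $\mathcal I=\{0,j\}$, $u_0=a_0+r_jx_{(j)}/2$ and $u_j=a_j-r_j/2$. Because $g_j=g_0x_{(j)}$, we have entrywise

$$(g_0-u_0)^2+(g_j-u_j)^2=(g_0-a_0)^2+(g_j-a_j)^2-r_j^2+\tfrac14r_j^2(1+x_{(j)}^2).$$

The last two terms sum to at most $-r_j^2/2$. In both cases, the entries of the new vectors are bounded by $2K$.

(ii) Take $\varphi$ from Assumption 3 at $\theta^\circ$, and put

$$\tilde f=\chi F_0+(1-\chi)\,\varphi\Big(\frac{a_1}{\max(a_0,\gamma)},\dots,\frac{a_s}{\max(a_0,\gamma)}\Big).$$

By Assumption 2, $\chi^2(F_0-f^\circ)^2\le Kg_0\chi$ entrywise. Moreover, $\langle g_0,\chi\rangle=r_0+\langle a_0,\chi\rangle\le\sqrt{\mathcal E}+2\gamma$. Hence

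$$\|\chi(F_0-f^\circ)\|\le K^{1/2}\mathcal E^{1/4}+\epsilon.$$

At entries where $\chi<1$, we have $a_0>\gamma$, so the $j$th argument of $\varphi$ is within $|r_j|/\gamma$ of $x_{(j)}$. The remaining part of $\tilde f-f^\circ$ therefore has norm at most $\Delta+K\sqrt{s\mathcal E}/\gamma$. The choice of $\delta$ gives the bound in (ii).

Each vector constructed above is a function of $P_Wg_0,\dots,P_Wg_s$ and at most one column of the design. The function is bounded and Lipschitz, with constants depending only on $K$ and $\gamma$. Since $\|P_Wg_j\|\le K$, one $H=H(K,\epsilon)$ makes all of them $H$-simple. □

We now choose the constants of the estimator. Take an integer $L$ and $\rho\in(0,\epsilon^2]$, and then $h_0>0$ with $1/(Kh_0)$ an integer, such that

$$4K^3/L+48K\rho\le\epsilon\delta,\qquad2K^4h_0\le\epsilon\rho^2. \tag{A5}$$

For $\ell=1,\dots,L$ in turn, let $(M_\ell,A_\ell)$ be given by Lemma A1 for $H$, $\rho$ and $c=1+\sum_{i<\ell}(c_i'+1)$. Then choose $B_\ell$, $c_\ell$, $c_\ell'$ and $h_\ell$, in this order, so that $h_{\ell-1}/h_\ell$ is an integer and

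$$\frac{A_\ell}{h_{\ell-1}}\Big(\frac1{B_\ell}+\frac{12}{\sqrt{c_\ell}}\Big)\le\rho,\qquad10B_\ell K^2\sqrt{\frac{c_\ell}{c_\ell'}}\le\rho,\qquad4K^4c_\ell h_\ell^2\le\frac{\kappa}{8L}. \tag{A6}$$

Finally, put $A=\max_\ell A_\ell$. All these constants depend only on $(K,\epsilon,\kappa)$.

Let $N=\sum_\ell N_\ell=O(\log p)$. Below, $p$ and $n/\log p$ are large. The symbol $o(1)$ refers to both tending to infinity, uniformly over designs and models. In particular, Lemma A1 applies at every layer, $2|D^*|\le p^2$, and $N\le n$.

Partition $\Theta$ into cubes of side $h_0$. Call such a cube *regular* if $\|w_\theta-w_{\theta'}\|\le\rho$ for all $\theta,\theta'$ in it. At most a fraction $\epsilon$ of the cubes are not regular. To see this, fix a row $x_i$ and a line of $1/(Kh_0)$ cubes in the intercept direction. The ranges of $\theta^T\tilde x_i$ over these cubes are successive translates, by $h_0$, of an interval of length at most $(s+1)h_0$. They form $s+1$ families, each with disjoint interiors. The oscillations of $w(x_{i,S},\cdot)$ over these ranges therefore sum to at most $(s+1)K\le2K^2$. Each oscillation is at most $K$, so their mean square is at most $2K^4h_0$. Averaging over rows and lines, Markov's inequality and (A5) give the claim.

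Fix a regular cube $Q_0$, with center $\theta^\circ$. Say that a pass *succeeds* if

$$\operatorname{dist}\big(f^\circ,A\operatorname{aco}(D_1\cup\dots\cup D_L)\big)\le\Delta+3\epsilon .$$

For the analysis only, define an *ideal pass* as follows. Subdivide $Q_0$ into nested grids of sides $h_1,\dots,h_L$. Draw $\theta$ uniformly from $Q_0$, and let $Q_\ell$ be the cube of side $h_\ell$ that contains it. Given $\theta$, draw $\theta^{(\ell)}$ uniformly from $Q_\ell$, independently for each $\ell$. Run a pass with centers $z_\ell=f_{\theta^{(\ell)}}+\nu_\ell\xi_\ell$.

**Lemma A4.** *The ideal pass succeeds with probability at least $1-2\epsilon$.*

**Proof.** Let $\mathcal F_{\ell-1}$ be generated by $Q_{\ell-1}$, by $\theta^{(1)},\dots,\theta^{(\ell-1)}$, and by the Gaussian draws of the first $\ell-1$ layers. These variables depend on $\theta$ only through $Q_{\ell-1}$. Hence, given $\mathcal F_{\ell-1}$ and $D_\ell$, the point $\theta^{(\ell)}$ is uniform on $Q_{\ell-1}$.

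Condition on $\mathcal F_{\ell-1}$, and take $\mathcal I$ and $u_j$ from Lemma A3(i) for $W_{\ell-1}$. For $j\in\mathcal I$, let $u_j'$ be the projection of $u_j$ onto $A_\ell\operatorname{aco}(D_\ell)$. This set contains $0$, so $\|u_j'\|\le2K$, and

$$\|g_j-u_j'\|^2\le\|g_j-u_j\|^2+6K\|u_j-u_j'\|.$$

By Lemma A1, the conditional expectation of $\|u_j-u_j'\|$ is at most $\rho$.

Condition further on $D_\ell$ and on all coordinates of $\theta^{(\ell)}$ except the $j$th. The remaining coordinate is uniform on an interval of length $h_{\ell-1}$. By regularity, the derivative of $f_{\theta^{(\ell)}}$ along this interval is within $\rho$ of $g_j$. Lemma A2 with $u=u_j'$, together with (A6), now gives

$$\mathbb E\big[\operatorname{dist}(g_j,W_\ell)^2\mid\mathcal F_{\ell-1}\big]\le\|g_j-u_j\|^2+12K\rho,\qquad j\in\mathcal I .$$

For $j\notin\mathcal I$, the distance cannot increase, since $W_\ell\supset W_{\ell-1}$. Therefore

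$$\mathbb E\Phi(W_\ell)\le\mathbb E\Phi(W_{\ell-1})-\tfrac12\mathbb E\,\mathcal E(W_{\ell-1})+24K\rho .$$

Summing over $\ell$ and using (A5), we find a deterministic $\ell\le L$ with $\mathbb E\,\mathcal E(W_{\ell-1})\le\epsilon\delta$.

With probability at least $1-\epsilon$, we thus have $\mathcal E(W_{\ell-1})\le\delta$, and Lemma A3(ii) supplies $\tilde f$. By Lemma A1, $\tilde f$ is within $\epsilon$ of $A_\ell\operatorname{aco}(D_\ell)$, except with conditional probability $\rho/\epsilon\le\epsilon$. When both events occur, the pass succeeds. □

Call $\theta\in\Theta$ *good* if it lies in a regular cube and the ideal pass, conditionally on $\theta$, succeeds with probability at least $1/2$. By Lemma A4 and Markov's inequality, the good points fill at least a fraction $1-5\epsilon$ of $\Theta$.

**Lemma A5.** *Let $\theta$ be good, and let $y$ have independent Bernoulli entries with mean vector $f_\theta$. With probability $1-o(1)$, at least one of the $J$ actual passes succeeds.*

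**Proof.** If $\mathbb P\ll\mathbb Q$ and $0\le\Gamma\le1$, the Cauchy–Schwarz inequality gives

$$(\mathbb E_{\mathbb P}\Gamma)^2\le\mathbb E_{\mathbb Q}\Gamma\cdot\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2. \tag{A7}$$

We apply this three times, with $\Gamma(z_1,\dots,z_L)$ the probability that a pass with the given centers succeeds.

For $\mu=(\mu_1,\dots,\mu_L)$, let $\pi(\mu)=\mathbb E\,\Gamma(\mu_1+\nu_1\xi_1,\dots,\mu_L+\nu_L\xi_L)$. For a single vector $v$, write $\pi(v)=\pi(v,\dots,v)$. For Gaussian shifts, (A7) reads

$$\pi(\mu')\ge\pi(\mu)^2\exp\Big(-\sum_\ell N_\ell\|\mu_\ell-\mu_\ell'\|^2\Big). \tag{A8}$$

Since $\theta$ is good, there are points $\theta^{(\ell)}\in Q_\ell$ with $\pi(f_{\theta^{(1)}},\dots,f_{\theta^{(L)}})\ge1/2$. By (A4), (A6) and (A8),

$$\pi(f_\theta)\ge\tfrac14p^{-\kappa/8}.$$

Next, let $\mathbb P$ be the law of $(f_\theta+\nu_\ell\xi_\ell)_\ell$, and let $\mathbb Q$ be the law of $(y+\nu_\ell\xi_\ell)_\ell$. Both are products over the $n$ rows. Put $a^2=\sum_\ell\nu_\ell^{-2}=N/n\le1$. Then $d\mathbb Q/d\mathbb P=\prod_iZ_i$, where

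$$Z_i=\mathbb E_e\exp(a\zeta_ie-a^2e^2/2).$$

Here the $\zeta_i$ are independent standard normal variables under $\mathbb P$, and $e$ is distributed as $y_i-f_\theta(x_i)$. Thus $\mathbb Ee=0$ and $|e|\le1$.

Jensen's inequality gives $Z_i\ge\exp(-1/2)$. With $e'$ an independent copy of $e$, we have $\mathbb E_{\mathbb P}Z_i^2=\mathbb E\exp(a^2ee')\le1+a^4$. Since $\mathbb E_{\mathbb P}Z_i=1$,

$$\mathbb E_{\mathbb P}Z_i^{-1}=1+\mathbb E_{\mathbb P}\frac{(Z_i-1)^2}{Z_i}\le1+2a^4 .$$

Hence $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le\exp(2N^2/n)=p^{o(1)}$, and (A7) yields

$$\bar\pi:=\mathbb E\,\pi(y)\ge p^{-\kappa/4-o(1)} .$$

We must still pass from this average to a typical $y$. The set $\mathcal Y=\{v\in\{0,1\}^n:\pi(v)\ge\bar\pi/2\}$ has probability at least $\bar\pi/2\ge1/p$. By the bounded differences inequality [18], the Hamming distance from $y$ to $\mathcal Y$ deviates from its mean by at least $t$, in either specified direction, with probability at most $\exp(-2t^2/n)$.

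The lower tail shows that the mean is at most $\sqrt{n\log(p)/2}$. The upper tail then shows that, with probability at least $1-1/p$, some $v\in\mathcal Y$ satisfies $\|y-v\|^2\le\sqrt{2\log(p)/n}=o(1)$. For such $y$, (A8) gives

$$\pi(y)\ge p^{-\kappa/2-o(1)}.$$

Given $y$, the passes are independent, and each succeeds with probability $\pi(y)$. All of them fail with probability at most $\exp(-J\pi(y))=o(1)$. □

**Lemma A6.** *Let $\theta$ be uniform on $\Theta$. Given $\theta$, let $y$ have independent Bernoulli entries with mean vector $f_\theta$. If $p$ and $n/\log p$ exceed constants depending only on $(K,\epsilon,\kappa)$, then*

$$\mathbb E\|\hat f-f_\theta\|\le\Delta+11\epsilon.$$

**Proof.** Fix a good $\theta$. We first show that the nodes do not overfit the labels. A node $u$ with given indices depends on $y$ only through the centers of its own pass. Let $\mathbb P$ be the joint law of $y$ and that pass. Let $\mathbb Q$ be the joint law when the centers are instead $\nu_\ell\xi_\ell$.

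Under $\mathbb Q$, the node is independent of $y$. Hoeffding's inequality therefore gives $\mathbb Q(|\langle y-f_\theta,u\rangle|>t)\le2\exp(-2nt^2)$. Also,

$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=\mathbb E\exp(N\|y\|^2)\le\exp(N).$$

By (A7) and a union bound over at most $p^2$ nodes, with $t=\epsilon^2/(4A)$,

$$P\big(\|y-f_\theta\|_{D^*}>t\big)\le\sqrt2\,p^2\exp(N/2-nt^2)=o(1).$$

Suppose that $\|y-f_\theta\|_{D^*}\le t$ and that some pass succeeds. By (A4) and (A5), $\|f^\circ-f_\theta\|\le\epsilon$. So some $u\in A\operatorname{aco}(D^*)$ satisfies $\|u-f_\theta\|\le\Delta+4\epsilon$. Let $v$ be the projection of $y$ onto $A\operatorname{aco}(D^*)$. From $\|y-v\|\le\|y-u\|$, we obtain

$$\|v-f_\theta\|^2\le\|u-f_\theta\|^2+2\langle y-f_\theta,v-u\rangle\le(\Delta+4\epsilon)^2+\epsilon^2 .$$

By (3), the final fit is within $o(1)$ of $v$, and clipping cannot increase its error. The error never exceeds $1$. Lemma A5 thus gives $\mathbb E\|\hat f-f_\theta\|\le\Delta+5\epsilon+o(1)$ for good $\theta$. The other values of $\theta$ contribute at most $5\epsilon$. □

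**Proof of Theorem 1.** After the random replacement of labels by $0$, the training data follow model (1) with $F/2$ in place of $F$. Split $\Theta$ into cubes of side $1/(2K)$. On each of them, $F/2$ satisfies Assumptions 1–3 with constants $2K$ and $\Delta/2$. We use the estimator tuned for $2K$.

Consider first $n+1$ independent observations from this modified model, and an independent uniform index $I$. Apply Lemma A6 conditionally on the predictors, which are independent of $\theta$:

$$\mathbb E\,|\hat f_I-f_\theta(X_I)/2|\le\mathbb E\|\hat f-f_\theta/2\|\le\Delta/2+11\epsilon .$$

Given $\theta$, $I$, the predictors and the other labels, the label at position $I$ equals $0$ with probability at least $1/2$. Setting that label to $0$ therefore at most doubles the expected error. The resulting input is distributed exactly as the input in (5) when the new point is drawn from $P_X$. For that input,

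$$\mathbb E\,|2\hat f_I-f_\theta(X)|\le2\Delta+44\epsilon .$$

The excess risk of a plug-in classifier is at most twice the $L^1$ error of its probability estimate [9, Theorem 2.2]. Hence the expected excess risk is at most $4\Delta+88\epsilon$. By (4), the cost is $O(np^{1+3\kappa})$.

Running the construction with $\epsilon/88$ and $\kappa/3$ gives the stated bounds for large $p$. If $p$ is below the threshold in Lemma A6, append zero columns until the threshold is reached and enlarge $K'$. □

**Proof of Theorem 2.** For $k\ge2$, let $\hat C_k$ and $K_k'$ be given by Theorem 1 with $K=k$ and $\epsilon=\kappa=1/k$. Use $\hat C_k$ for the largest $k\le n$ such that

$$K_k'\le\min(n/\log p,\ \log n),$$

and predict $0$ if there is no such $k$. If $\log p/n\to0$, then $k\to\infty$. The cost is $O(np^{1+1/k}\log n)=(np)^{1+o(1)}$.

Fix an integer $T$, and partition $[-T,T]^{s+1}$ into cubes of side $1/k$. For large $k$, Assumptions 1 and 2 hold with $K=k$ on all of them. Viewed as functions on $[-1,1]^s$, the $f_\theta$ with $\theta\in[-T,T]^{s+1}$ are uniformly equicontinuous. The functions

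$$\varphi(x)=\min\Big\{1,\ \inf_{x'\in[-1,1]^s}\big(f_\theta(x')+k|x-x'|_2\big)\Big\}$$

therefore verify Assumption 3 with a common $\Delta_k\to0$.

By Theorem 1, the expected excess risk, as a function of $\theta$, tends to zero in $L^1([-T,T]^{s+1})$. It lies in $[0,1]$, and $T$ is arbitrary. Its integral against any fixed probability density thus tends to zero. □

**Proof of Proposition 1.** Let $X$ be uniform on $\{-1,1\}^p$ with probability $q=1/(4c)$, and let $X=0$ otherwise. Let $S=\{j\}$ with $j$ uniform, and reveal $\theta$ to the classifier.

The predictors carry no information about $j$. A label carries at most $\log2$, and it carries none when $X=0$. The mutual information between $j$ and the sample is therefore at most $nq\log2\le(\log p)/4$. By Fano's inequality, every estimator of $j$ errs with probability at least $3/4-\log2/\log p\ge1/2$.

On $\{-1,1\}^p$, the Bayes classifier is $\mathbb 1\{x_j=1\}$, and $|2f_\theta-1|\ge\tanh(1/2)>2/5$. Two different rules of this form disagree on half of the cube. A classifier that disagrees with the Bayes classifier on less than a quarter of the cube therefore identifies $j$. Hence the expected excess risk, averaged over $j$, is at least

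$$\frac12\cdot q\cdot\frac14\cdot\frac25=\frac1{80c}. \qquad\square$$
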